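# A SHARP BOUND ON THE GAP BETWEEN THE EDGE-BASED AND FULL SDP RELAXATIONS FOR DENSE SENSOR NETWORKS WITH INTERVAL DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zheng, Ye, and Boyd weakened the semidefinite programming (SDP) relaxation of sensor network localization to an edge-based relaxation (ESDP) and observed that the two give similar results on noisy data. We ask how far apart their solution sets can be when each squared distance is known up to a relative tolerance. Let $r$ be the radio range, and suppose that shortest paths in the network exceed Euclidean distances by a factor of at most $\kappa$. We prove that every ESDP solution with tolerance $\delta>0$ lies within $Cr/\sqrt{\epsilon}$ of a full SDP solution with tolerance $\epsilon$, provided that $\kappa^2(1+\delta)\le 1+\epsilon\le 2$. The bound covers the positions and the square roots of the individual traces of all sensors at once. The constant depends only on the dimension, the anchors are arbitrary, and the order $r/\sqrt\epsilon$ is optimal. It follows that on dense random networks in the unit cube the two solution sets merge when the tolerance tends to zero more slowly than $r^2$. The main tool is a quantitative approximate embedding theorem of Nash type that preserves fixed points.

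**Key words.** sensor network localization, semidefinite programming, edge-based relaxation, Lipschitz map, isometric embedding, log-concave density

**AMS subject classifications.** 90C22, 90C35, 53C42

## 1. Introduction.

A wireless sensor can often estimate its distance to nearby sensors, although it cannot observe its own position. Recovering the positions from such estimates is a nonconvex problem, and it is commonly replaced by a convex relaxation. The available relaxations differ greatly in cost, so it is important to know what is lost by choosing a cheap one.

We use the following model. There are $n\ge1$ sensors at unknown points $p_1,\dots,p_n\in R^d$ and $m\ge 1$ anchors at known points $p_{n+1},\dots,p_{n+m}$. These points, called nodes, are distinct, and $d_{ij}=\|p_i-p_j\|$. The edge set $E=N_x\cup N_a$ consists of sensor–sensor pairs $N_x$ and sensor–anchor pairs $N_a$, all of length at most the radio range $r$. For each edge we are given an interval $[\underline b_{ij},\bar b_{ij}]$ that contains $d_{ij}^2$. Interval data of this kind are used in [6, 13, 19].

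Convex relaxations of the problem have been studied extensively. The SDP relaxation was introduced in [7]; [20] characterized the noiseless instances on which it is exact; [13] bounded the error of an anchor-free version on random networks with bounded noise; [14] gave an equivalent sparse formulation; and [21] analyzed a second-order cone programming (SOCP) relaxation. With interval data, the SDP relaxation asks for a symmetric matrix

$$Z=\begin{pmatrix} I&X\\ X^T&Y\end{pmatrix},\qquad X=[x_1,\dots,x_n]\in R^{d\times n},$$

such that $Z\succeq0$ and

$$\underline b_{ij}\le \ell_{ij}(Z)\le \bar b_{ij}\qquad\forall\,(i,j)\in E. \tag{1.1}$$

Here $\ell_{ij}(Z)=Y_{ii}+Y_{jj}-2Y_{ij}$ on $N_x$, and $\ell_{ij}(Z)=Y_{ii}-2p_j^Tx_i+\|p_j\|^2$ on $N_a$.

Wang, Zheng, Ye, and Boyd [22] imposed semidefiniteness only on small principal submatrices of $Z$. Their edge-based relaxation is strictly weaker than the SDP relaxation and much faster to solve. In their experiment with noisy distances the two gave almost the same picture, and they asked for theorems explaining its good performance. Later, [19] studied its trace test and a noise-aware version, and [11] showed that it is weaker than a sparse sum-of-squares relaxation. These comparisons are inclusions of solution sets. The question of this paper is quantitative: *how far can a solution of the edge-based relaxation be from every solution of the full one?*

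Throughout, Hilbert spaces are real, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote their norm and inner product, and products of Hilbert spaces are orthogonal. The first factor of a product is identified with a subspace of it. When two arguments are fixed, $\Delta$ denotes the difference of the two values of a function. The constants $C,C_0,C_1,\dots$ depend only on the dimension.

## 2. Interval versions of the further relaxations.

For a set $S$ of sensors, let $Z_S$ be the principal submatrix of $Z$ on the first $d$ indices and the indices of $S$. Both relaxations of [22] keep (1.1). The node-based relaxation (NSDP) replaces $Z\succeq 0$ by

$$Z_{\{i\}\cup N_i}\succeq0\quad\forall\, i\le n, \tag{2.1}$$

where $N_i$ is the set of sensors adjacent to $i$. The edge-based relaxation (ESDP) replaces it by

$$Z_{\{i,j\}}\succeq0\quad\forall\,(i,j)\in N_x,\qquad Z_{\{i\}}\succeq 0\quad\forall\, i\le n. \tag{2.2}$$

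The last condition matters only when $N_i$ is empty. The solution sets satisfy

$$F^{SDP}\subset F^{NSDP}\subset F^{ESDP}.$$

We write $F^{SDP}(\epsilon)$, and so on, for the solution sets with *tolerance* $\epsilon$, that is, with the intervals $[(1-\epsilon)d_{ij}^2,(1+\epsilon)d_{ij}^2]$.

Two things are read from a solution: the position $x_i$, and the individual trace $Y_{ii}-\|x_i\|^2$, which is used as a measure of confidence. We call

$$z_i=(x_i,t_i)\in R^{d+1},\qquad t_i=(Y_{ii}-\|x_i\|^2)^{1/2},$$

the *output* of $Z$, and we set $z_i=(x_i,t_i)=(p_i,0)$ at the anchors. The *distance* between two solutions, or between two such families of points, is $\max_i\|z_i-z_i'\|$. The following description of ESDP uses the Schur complement computation of [22, Theorem 4.5].

PROPOSITION 2.1. *Points $z_i=(x_i,t_i)$ with $t_i\ge0$, equal to $(p_i,0)$ at the anchors, are the output of some $Z\in F^{ESDP}$ if and only if, for every edge, the interval*

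$$\big[\,\|x_i-x_j\|^2+(t_i-t_j)^2,\ \|x_i-x_j\|^2+(t_i+t_j)^2\,\big] \tag{2.3}$$

*meets $[\underline b_{ij},\bar b_{ij}]$.*

*Proof.* The block $Z_{\{i,j\}}$ is positive semidefinite exactly when $|Y_{ij}-x_i^Tx_j|\le t_it_j$. As $Y_{ij}$ varies in this range, $\ell_{ij}(Z)$ covers (2.3), and $Y_{ij}$ occurs in no other constraint. On $N_a$, the interval (2.3) is the single point $\ell_{ij}(Z)$. ∎

DEFINITION 2.2. *Regard every pair of anchors as adjacent, in addition to the pairs in $E$. The stretch $\kappa$ of the network is the least number such that any two nodes $i,j$ are joined by a path of Euclidean length at most $\kappa d_{ij}$.*

We assume that $\kappa$ is finite. It is close to 1 for dense networks in convex regions (Lemma 4.2).

Our answer to the question above is that, when $\kappa^2(1+\delta)\le1+\epsilon\le2$, every point of $F^{ESDP}(\delta)$ is within $Cr/\sqrt\epsilon$ of $F^{SDP}(\epsilon)$. After this adjustment of the tolerance, the large semidefinite cone is therefore worth at most $O(\epsilon^{-1/2})$ radio ranges, however large the network is. Section 3 constructs the required SDP solutions. Section 4 proves the bound, derives versions in which both relaxations receive the same intervals, and shows that the order is optimal.

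## 3. Theoretical analyses of SDP.

An SDP solution is a placement of the network in a Hilbert space containing $R^d$. We will deform a Lipschitz map of $R^d$ into such a space so that it nearly preserves all distances up to $r$, without moving its fixed points.

Besides Brouwer's fixed point theorem, we use two classical results. By Kirszbraun's theorem [15], a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant. By Borell's moment inequality [8], there is an absolute constant $c_B$ such that

$$\int\theta^4\mu\le c_B\Big(\int|\theta|\,\mu\Big)^4 \tag{3.1}$$

for every log-concave probability density $\mu$ and every affine function $\theta$.

DEFINITION 3.1. *Fix $L>0$. The slack of a map $G$ between Hilbert spaces is*

$$q_G(x,x')=L^2\|x-x'\|^2-\|G(x)-G(x')\|^2 .$$

Thus $G$ is $L$-Lipschitz if and only if $q_G\ge0$. If $G=(g,W)$, then $q_g=q_G+\|\Delta W\|^2$. Our aim is to obtain $0\le q_G\le2\epsilon\|\Delta x\|^2$ for $\|\Delta x\|\le r$, with $L^2=1+\epsilon$.

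### 3.1. Squaring the slack.

We first show that a small perturbation, with extra coordinates, reduces the slack to second order. The extra coordinates are square roots of densities.

LEMMA 3.2. *Let $B\subset R^N$ be a closed ball and $\phi:R^N\to R$ a convex function. For $s\in R^N$, let $\mu_s$ be the probability density on $B$ proportional to $e^{\langle s,v\rangle-\phi(v)}$, let $b(s)$ be its mean, and let $w(s)=2\sqrt{\mu_s}\in L^2(B)$.*

(a) *With $J=\langle s-s',b(s)-b(s')\rangle$, we have $0\le J-\|w(s)-w(s')\|^2\le C_0J^2$, where $C_0$ is an absolute constant.*

(b) *If $v_0\in B$ and $s_0\in\partial\phi(v_0)$, then $\langle s-s_0,b(s)-v_0\rangle\ge-N$.*

*Proof.* (a) Write $\mu=\mu_s$ and $\mu'=\mu_{s'}$. The function $\theta=\log(\mu/\mu')$ is affine, and $J=\int(\mu-\mu')\theta$. Where $\theta\ne0$,

$$\frac{4(\sqrt\mu-\sqrt{\mu'})^2}{(\mu-\mu')\theta}=\frac{\tanh(\theta/4)}{\theta/4}\in\Big[1-\frac{\theta^2}{48},\,1\Big].$$

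Also $(\mu-\mu')\theta\le(\mu+\mu')\theta^2/2$. Integration gives

$$0\le J-\|\Delta w\|^2\le\frac1{96}\int(\mu+\mu')\theta^4 .$$

If $J\ge1$, the claim holds with $C_0=1$, so let $J<1$. Jensen's inequality gives $\int\mu'\theta\le0$, and hence $\int\mu\theta\le J$. Since $-\mu\theta\le\mu'-\mu$,

$$\int\mu|\theta|\le J+2\int(\mu'-\mu)^+=J+\int|\mu-\mu'|\le J+\|\Delta w\|\le2\sqrt J .$$

The same bound holds for $\mu'$, and (3.1) proves (a).

(b) Put $\chi(v)=\langle s-s_0,v-v_0\rangle$ and $\phi_0(v)=\phi(v)-\langle s_0,v-v_0\rangle$. Then $\mu_s$ is proportional to $e^{\chi-\phi_0}$, and the convex function $\phi_0$ is minimized at $v_0$. The homothety with center $v_0$ and ratio $c\in(0,1)$ maps $B$ into itself, multiplies $\chi$ by $c$, and does not increase $\phi_0$. Hence $\int_Be^{\chi-\phi_0}\ge c^N\int_Be^{c\chi-\phi_0}$. By Jensen's inequality,

$$1\ge c^N\exp\Big(-(1-c)\int\chi\,\mu_s\Big).$$

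Take logarithms, divide by $1-c$, and let $c\to1$. ∎

LEMMA 3.3. *Let $L=1$. Let $\Gamma\subset R^k\times R^k$ be a nonempty finite set such that $\|\eta-\eta'\|\le\|\xi-\xi'\|$ for all $(\xi,\eta),(\xi',\eta')\in\Gamma$. There are a ball $B\subset R^{2k}$ and a map $\Phi=(\Phi_1,\Phi_2,\Phi_3):R^k\to R^k\times R^k\times L^2(B)$ such that*

(a) *$\Phi_1$ is bounded, $\Phi_3$ is injective, and $\|\Phi_3\|=2$ everywhere;*

(b) *$0\le q_\Phi\le C_0\,(q_\Phi+\|\Delta\Phi_3\|^2)^2$;*

(c) *$\|\Phi(\xi)-\eta'\|^2\le\|\xi-\xi'\|^2+2k+4$ for all $\xi\in R^k$ and $(\xi',\eta')\in\Gamma$.*

*Proof.* For $\gamma=(\xi,\eta)\in\Gamma$, set $s_\gamma=(\xi,\eta)$ and $v_\gamma=(\xi,-\eta)$. Define

$$\phi(v)=\max_{\gamma\in\Gamma}\big\{\langle s_\gamma,v\rangle-\tfrac12\langle s_\gamma,v_\gamma\rangle\big\}.$$

We have $\langle s_\gamma,v_{\gamma'}\rangle=\langle s_{\gamma'},v_\gamma\rangle$, and $\langle s_\gamma-s_{\gamma'},v_\gamma-v_{\gamma'}\rangle\ge0$ by hypothesis. So the maximum at $v=v_\gamma$ is attained by $\gamma$, and $s_\gamma\in\partial\phi(v_\gamma)$. Apply Lemma 3.2 with a ball $B$ containing every $v_\gamma$.

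The map $b$ is the gradient of the convex function $s\mapsto\log\int_Be^{\langle s,v\rangle-\phi(v)}dv$. Hence, for each $\xi\in R^k$, there is a unique $s$ with $s+b(s)=(2\xi,0)$. Set

$$(\Phi_2(\xi),\Phi_1(\xi))=\tfrac12(s-b(s))=(\xi,0)-b(s),\qquad\Phi_3(\xi)=w(s).$$

Since $b(s)\in B$, the map $\Phi_1$ is bounded. Distinct points $\xi$ give distinct $s$ and thus distinct densities. This proves (a).

The identity $\|(s+v)/2\|^2-\|(s-v)/2\|^2=\langle s,v\rangle$ gives

$$q_\Phi+\|\Delta\Phi_3\|^2=\langle\Delta s,\Delta b\rangle,$$

so (b) is Lemma 3.2(a). For $\gamma=(\xi',\eta')$, the same identity and Lemma 3.2(b) give

$$\|\xi-\xi'\|^2-\|\Phi_1(\xi)-\eta'\|^2-\|\Phi_2(\xi)\|^2=\langle s-s_\gamma,b(s)-v_\gamma\rangle\ge-2k,$$

which proves (c). ∎

Lemma 3.3 may move every point by a fixed amount, whereas the anchors must not move at all. A conformal change of variables allows the size of the perturbation to vary.

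LEMMA 3.4. *Let $y:R^d\to R^d$ and $\tau:R^d\to[0,\infty)$ satisfy $(\Delta\tau)^2\le q_y$ for all pairs of points. There are a Hilbert space $H$ and a map $G=(g,W):R^d\to R^d\times H$ such that, for all $x,x'$,*

(a) *$\|g(x)-y(x')\|^2\le L^2\|x-x'\|^2+\tau(x)\tau(x')$ and $\|W(x)\|\le2\tau(x)$;*

(b) *$q_G(x,x')\ge0$ and $\tau(x)\tau(x')\,q_G(x,x')\le C_1\,q_g(x,x')^2$.*

*Proof.* By rescaling the domain, we may take $L=1$. The assertions are closed conditions on the vectors $g(x)$ and on the positive semidefinite kernel $\langle W(x),W(x')\rangle$, and (a) bounds each of these unknowns. By Tychonoff's theorem, it suffices to construct $G$ on a finite set $S$. We may also assume that $\tau>0$, by replacing $\tau$ with $\tau+1/j$ and taking a convergent subsequence as $j\to\infty$.

Consider pairs $\xi=(\xi^0,\xi^1)\in R\times R^d$ and $\eta=(\eta^0,\eta^1)\in R\times H'$ with $\xi^0+\eta^0>0$, where $H'\supset R^d$ is a Hilbert space. Such pairs are parametrized by

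$$\lambda=\xi^0+\eta^0>0,\qquad x=\xi^1/\lambda,\qquad u=\eta^1/\lambda,\qquad\nu=\|\xi\|^2-\|\eta\|^2,$$

because $\xi^0-\eta^0=\nu/\lambda-\lambda(\|x\|^2-\|u\|^2)$. For two pairs, expansion gives

$$\|\Delta\xi\|^2-\|\Delta\eta\|^2=\lambda\lambda'\big(\|\Delta x\|^2-\|\Delta u\|^2\big)+(\lambda-\lambda')\Big(\frac\nu\lambda-\frac{\nu'}{\lambda'}\Big). \tag{3.2}$$

Let $K=\sqrt{4d+12}$. When $\nu=\nu'=K^2$, this becomes

$$\|\Delta\xi\|^2-\|\Delta\eta\|^2=\lambda\lambda'\Big(\|\Delta x\|^2-\|\Delta u\|^2-\Big(\frac K\lambda-\frac K{\lambda'}\Big)^2\Big). \tag{3.3}$$

For $x\in S$, let $\lambda_x=K/\tau(x)$, and let $\gamma_x\in R^{d+1}\times R^{d+1}$ be the pair with parameters $(\lambda_x,x,y(x),K^2)$. By (3.3) and the hypothesis, Lemma 3.3 applies to $\Gamma=\{\gamma_x:x\in S\}$, with $k=d+1$ and $2k+4=K^2/2$. We regard $\Phi$ as a map into $R\times H'$, where $H'=R^d\times R^k\times L^2(B)$. Its first coordinate $\Phi^0$ is the first coordinate of $\Phi_1$.

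Fix $x\in S$ and $\lambda>0$. By Lemma 3.3(a),(b), the function $\Phi^0$ is bounded, and $|\Delta\Phi^0|<\|\Delta\xi\|$ at distinct points. Thus the equation

$$\xi^0+\Phi^0(\xi^0,\lambda x)=\lambda$$

has a unique solution $\xi^0$, which is continuous in $\lambda$. With $\xi=(\xi^0,\lambda x)$, the pair $(\xi,\Phi(\xi))$ has parameters $(\lambda,x,u(\lambda),\nu(\lambda))$, where $\nu$ is continuous. Comparing it with $\gamma_x$ by Lemma 3.3(c) and (3.2), we get

$$(\lambda-\lambda_x)\Big(\frac{\nu(\lambda)}\lambda-\frac{K^2}{\lambda_x}\Big)\ge-\frac{K^2}2 .$$

It follows that $\nu(\lambda_x/2)\le K^2\le\nu(2\lambda_x)$. Choose $\hat\lambda_x\in[\lambda_x/2,2\lambda_x]$ with $\nu(\hat\lambda_x)=K^2$, let $\xi_x$ be the corresponding point, and define

$$G(x)=\big(u(\hat\lambda_x),\,K/\hat\lambda_x\big)\in H'\times R .$$

Let $g$ be the component of $G$ in $R^d$, and let $W$ consist of the remaining components.

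Compare $(\xi_x,\Phi(\xi_x))$ with $\gamma_{x'}$. Lemma 3.3(c) and (3.3) yield

$$\|G(x)-(y(x'),\tau(x'))\|^2\le\|x-x'\|^2+\frac{K^2}{2\hat\lambda_x\lambda_{x'}}\le\|x-x'\|^2+\tau(x)\tau(x').$$

This gives the first part of (a), and its case $x'=x$ gives the second.

For (b), put $\Lambda=\hat\lambda_x\hat\lambda_{x'}$. By (3.3), $\Lambda q_G(x,x')=q_\Phi(\xi_x,\xi_{x'})\ge0$. One component of $W(x)$ is $\Phi_3(\xi_x)/\hat\lambda_x$, and $\Phi_3$ has constant norm, so $\Lambda\|\Delta W\|^2\ge\|\Delta\Phi_3\|^2$. Hence $\Lambda q_g\ge q_\Phi+\|\Delta\Phi_3\|^2$, and Lemma 3.3(b) gives $q_G\le C_0\Lambda q_g^2$. Since $\Lambda\le4K^2/(\tau(x)\tau(x'))$, we may take $C_1=4K^2C_0$. ∎

### 3.2. The embedding theorem.

For the rest of this section, $0<\epsilon\le1$ and $L^2=1+\epsilon$. We need a function $\tau$ that vanishes at the anchors and is large wherever the slack is large.

LEMMA 3.5. *Let $f:R^d\to R^d$ be $L$-Lipschitz, and let $\rho>0$. There are maps $y:R^d\to R^d$ and $\tau:R^d\to[0,\rho]$ such that $\|y-f\|\le4\rho$ everywhere, $y(a)=a$ and $\tau(a)=0$ whenever $f(a)=a$, and*

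$$(\Delta\tau)^2\le q_y(x,x')\le\Big(\epsilon+\frac{36}\rho\max\{\tau(x),\tau(x')\}\Big)\|x-x'\|^2\qquad\forall\,x,x'. \tag{3.4}$$

*Proof.* By scaling, we may take $\rho=1$. For $u\in R^d$, let $e(u)$ minimize

$$\tfrac\epsilon2\|e\|^2+\tfrac14\|e\|^4-\langle u,e\rangle$$

over the closed unit ball. The map $e(\cdot)$ is continuous and $e(0)=0$. At $e=e(u)$, the vector $u-\epsilon e-\|e\|^2e$ lies in the normal cone of the ball.

For each $x$, Brouwer's theorem gives a point $z$ with $z=x-e(z-f(z))$. Choose one such point, taking $z=x$ if $f(x)=x$. With $u=z-f(z)$ and $e=e(u)$, set

$$y(x)=f(z)+L^2e,\qquad\tau(x)=\|e\|^2 .$$

Then $\|y(x)-f(x)\|\le L+L^2\le4$, and the assertion about fixed points holds.

Take two points $x,x'$, and write $\tau,\tau'$ for the two values of $\tau$. Since $\Delta x=\Delta z+\Delta e$,

$$q_y(x,x')=q_f(z,z')+L^2\big(2\langle\Delta u,\Delta e\rangle-\epsilon\|\Delta e\|^2\big).$$

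Normal cones are monotone, and

$$2\langle\Delta(\|e\|^2e),\Delta e\rangle=(\tau+\tau')\|\Delta e\|^2+(\Delta\tau)^2 .$$

Therefore

$$q_y(x,x')\ge(\epsilon+\tau+\tau')\|\Delta e\|^2+(\Delta\tau)^2, \tag{3.5}$$

which proves the left inequality in (3.4).

Let $T=\max\{\tau,\tau'\}$. If $T=1$, the right inequality is trivial. If $T<1$, then $x-y(x)=u-\epsilon e=\|e\|^2e$, and likewise at $x'$. The map $e\mapsto\|e\|^2e$ is $3T$-Lipschitz on the ball $\|e\|^2\le T$, so

$$q_y(x,x')\le\epsilon\|\Delta x\|^2+6T\|\Delta x\|\,\|\Delta e\|.$$

Together with (3.5), this forces $\|\Delta e\|\le6\|\Delta x\|$, and the right inequality follows. ∎

LEMMA 3.6. *Let $y,\tau$ be as in Lemma 3.5, let $0<\beta\le1/40$, and let $G=(g,W)$ be given by Lemma 3.4 for $y$ and $\beta\tau$. Fix $x$, and put $T=\tau(x)$ and $\gamma=\epsilon+36T/\rho$. If $0<\|h\|\le\rho\sqrt\gamma/720$ and $\sigma=\sqrt\gamma\|h\|/(\beta T)\in(0,\infty]$, then*

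$$q_G(x,x+h)\le\gamma\|h\|^2\min\big\{C_2\sigma^2,\ \tfrac32+40\sigma^{-2}\big\}, \tag{3.6}$$

*where $C_2\ge42$ depends only on $d$.*

*Proof.* Let $\omega=(\epsilon+36\tau/\rho)^{1/2}$. By (3.4), $|\Delta(\omega^2)|\le(36/\rho)\max\{\omega,\omega'\}\|\Delta x\|$, so $\omega$ is $(36/\rho)$-Lipschitz. On the ball $U$ with center $x$ and radius $\rho\sqrt\gamma/360$, we thus have $\omega\le1.1\sqrt\gamma$. Consequently $q_y\le1.21\gamma\|\Delta x\|^2$ on $U$, and $\tau$ is $1.1\sqrt\gamma$-Lipschitz there.

Let $\|v\|\le\rho\sqrt\gamma/720$. The points $x^-=x-v/10$ and $x^+=x+11v/10$ lie in $U$. On the segment between them, $\tau^2\le2T^2+3\gamma\|v\|^2$. The Cauchy–Schwarz inequality gives

$$\frac{\|y(x^+)-y(x^-)\|^2}{1.2}\le10\|g(x)-y(x^-)\|^2+\|g(x+v)-g(x)\|^2+10\|y(x^+)-g(x+v)\|^2 .$$

We bound the first and last terms on the right by Lemma 3.4(a). The multiples of $L^2\|v\|^2$ then cancel, leaving

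$$q_g(x,x+v)\le\frac{q_y(x^-,x^+)}{1.2}+20\beta^2(2T^2+3\gamma\|v\|^2)\le\tfrac32\gamma\|v\|^2+40\beta^2T^2. \tag{3.7}$$

Since $q_G\le q_g$, the choice $v=h$ proves the second bound in (3.6). It also proves the first when $\sigma\ge1$.

Suppose that $\sigma<1$. Choose an integer $j\ge0$ with $1/2<2^j\sigma\le1$, and let $v=2^jh$. Then $\sqrt\gamma\|v\|\le\beta T\le\beta\rho\gamma/36$. So (3.7) applies, and $\tau\ge T/2$ on the segment from $x$ to $x+v$. Define

$$\alpha_i=q_g(x,x+2^{-i}v)^{1/2}/(\beta T).$$

By (3.7), $\alpha_0\le7$. By Lemma 3.4(b),

$$q_G(x,x+2^{-i}v)\le2C_1\alpha_i^4\beta^2T^2. \tag{3.8}$$

If $\bar x$ is the midpoint of $x$ and $x'$, the parallelogram law gives, for any map $\Psi$,

$$q_\Psi(x,x')=2q_\Psi(x,\bar x)+2q_\Psi(\bar x,x')+\|\Psi(x)-2\Psi(\bar x)+\Psi(x')\|^2 .$$

With $\Psi=g$, this shows that $\alpha_{i+1}\le\alpha_i/\sqrt2$, so $\sum_i\alpha_i\le24$. With $\Psi=G$, it shows that both $q_G(x,\bar x)$ and $\|W(x)-2W(\bar x)+W(x')\|^2$ are at most $q_G(x,x')$. Hence

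$$q_g(x,\bar x)^{1/2}\le\|W(\bar x)-W(x)\|+q_G(x,\bar x)^{1/2}\le\tfrac12q_g(x,x')^{1/2}+2q_G(x,x')^{1/2}.$$

By (3.8), this gives $\alpha_{i+1}\le\frac12\alpha_i(1+4\sqrt{2C_1}\,\alpha_i)$. Therefore

$$\alpha_j\le7\cdot2^{-j}e^{96\sqrt{2C_1}}\le14\,e^{96\sqrt{2C_1}}\sigma .$$

Finally, (3.8) with $i=j$ gives $q_G(x,x+h)\le C_2\sigma^4\beta^2T^2=C_2\sigma^2\gamma\|h\|^2$. ∎

Near the anchors, (3.6) is good enough unless $\sigma$ is of order one. Averaging over several values of $\beta$ removes this exception.

THEOREM 3.7. *Let $0<\epsilon\le1$ and $r>0$, and let $f:R^d\to R^d$ be $\sqrt{1+\epsilon}$-Lipschitz. There is a map $G$ from $R^d$ to a Hilbert space containing $R^d$ such that*

(a) *$\|G(x)-f(x)\|\le Cr/\sqrt\epsilon$ for all $x$;*

(b) *$G(a)=a$ whenever $f(a)=a$;*

(c) *$(1-\epsilon)\|x-x'\|^2\le\|G(x)-G(x')\|^2\le(1+\epsilon)\|x-x'\|^2$ whenever $\|x-x'\|\le r$.*

*Proof.* Set

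$$M=\lceil30C_2\rceil,\qquad\beta_k=\frac{2^{-k}}{20}\quad(1\le k\le M),\qquad\rho=\frac{180\sqrt{C_2}}{\beta_M}\cdot\frac r{\sqrt\epsilon}.$$

Take $y,\tau$ from Lemma 3.5, and take $G_k=(g_k,W_k)$ from Lemma 3.4 for $y$ and $\beta_k\tau$. With $\bar g=M^{-1}\sum_kg_k$, define

$$G=\big(\bar g,\ M^{-1/2}(G_1-\bar g),\dots,M^{-1/2}(G_M-\bar g)\big).$$

Then $q_G=M^{-1}\sum_kq_{G_k}\ge0$, and

$$\|G-y\|^2=M^{-1}\sum_k\|G_k-y\|^2\le5\beta_1^2\tau^2\le\tau^2 .$$

Thus $\|G-f\|\le5\rho$, and (a), (b), and the upper bound in (c) hold.

It remains to show that $q_G(x,x+h)\le2\epsilon\|h\|^2$ for $0<\|h\|\le r$. Since $r\le\rho\sqrt\epsilon/720$, Lemma 3.6 applies. Let $T,\gamma$ be as in that lemma, and let $\sigma_k$ be the value of $\sigma$ for $\beta_k$.

Suppose first that $\gamma\le5\epsilon/4$. The numbers $\sigma_k$ form a geometric progression of ratio 2, or are all infinite. So $\sum_k\min\{\sigma_k^2,\sigma_k^{-2}\}\le3$, and averaging (3.6) gives

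$$q_G(x,x+h)\le\Big(\frac32+\frac{3C_2}M\Big)\gamma\|h\|^2\le2\epsilon\|h\|^2 .$$

If $\gamma>5\epsilon/4$, then $36T/\rho>\gamma/5$, so $\gamma/T<180/\rho$. For every $k$, the first bound in (3.6) gives

$$q_{G_k}(x,x+h)\le\frac{C_2\gamma^2\|h\|^4}{\beta_k^2T^2}\le C_2\Big(\frac{180\,r}{\beta_M\rho}\Big)^2\|h\|^2=\epsilon\|h\|^2 .$$

This completes the proof. ∎

We call a family of points $z_i\in R^d\times[0,\infty)$ *$\epsilon$-admissible* if $z_i=(p_i,0)$ at the anchors and $\|z_i-z_j\|^2\le(1+\epsilon)d_{ij}^2$ for all pairs of nodes, adjacent or not.

COROLLARY 3.8. *Let $0<\epsilon\le1$. In any network with radio range $r$, every $\epsilon$-admissible family is within distance $Cr/\sqrt\epsilon$ of the output of some $Z\in F^{SDP}(\epsilon)$.*

*Proof.* By Kirszbraun's theorem, $(p_i,0)\mapsto z_i$ extends to a $\sqrt{1+\epsilon}$-Lipschitz map of $R^{d+1}$. Apply Theorem 3.7 in dimension $d+1$, and put $v_i=G(p_i,0)$. Let $Z$ be the Gram matrix of the standard basis of $R^d$ followed by $v_1,\dots,v_n$. The anchors are fixed, so $\ell_{ij}(Z)=\|v_i-v_j\|^2$ on every edge. Thus $Z\in F^{SDP}(\epsilon)$.

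The output of $Z$ at sensor $i$ is $(\Pi v_i,\|v_i-\Pi v_i\|)$, where $\Pi$ is the orthogonal projection onto $R^d$. The map $v\mapsto(\Pi v,\|v-\Pi v\|)$ is 1-Lipschitz and fixes $z_i$. So this output is within $\|v_i-z_i\|\le Cr/\sqrt\epsilon$ of $z_i$. ∎

## 4. Theoretical analyses of ESDP.

### 4.1. Distance from ESDP to SDP.

For $0<\delta\le\epsilon\le1$, we consider the following conditions on the data:

$$\kappa^2\,\bar b_{ij}\le(1+\epsilon)d_{ij}^2\qquad\forall\,(i,j)\in E, \tag{4.1}$$

$$[(1-\delta)d_{ij}^2,(1+\delta)d_{ij}^2]\subset[\underline b_{ij},\bar b_{ij}]\qquad\forall\,(i,j)\in E. \tag{4.2}$$

For example, suppose that the squared distances are measured with relative error at most $\delta\le1/7$, and that the intervals are formed by multiplying the measurements by $1\pm3\delta$. If $\kappa^2\le1+\delta$, then both conditions hold with $\epsilon=7\delta$.

Let $\mathrm{err}^{SDP}$ denote the supremum over $F^{SDP}$ of the root mean square error $(n^{-1}\sum_{i\le n}\|x_i-p_i\|^2)^{1/2}$. Define $\mathrm{err}^{NSDP}$ and $\mathrm{err}^{ESDP}$ in the same way.

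THEOREM 4.1. *Let $0<\delta\le\epsilon\le1$, assume (4.1), and let $D=\max_{i,j}d_{ij}$.*

(a) *Every $Z\in F^{ESDP}$ is within distance $Cr/\sqrt\epsilon$ of $F^{SDP}(\epsilon)$.*

(b) *If (4.2) also holds, then every $Z\in F^{ESDP}$ is within distance*

$$Cr/\sqrt\delta+D\sqrt{2(\epsilon-\delta)}$$

*of the set $F^{SDP}$ defined by the same intervals.*

(c) *If (4.2) also holds, then*

$$\mathrm{err}^{SDP}\le\mathrm{err}^{NSDP}\le\mathrm{err}^{ESDP}\le\frac\epsilon\delta\,\mathrm{err}^{SDP}+\frac{Cr}{\sqrt\epsilon}.$$

*Proof.* (a) By Proposition 2.1 and (4.1), the output of $Z$ satisfies $\|z_i-z_j\|\le\kappa^{-1}\sqrt{1+\epsilon}\,d_{ij}$ on every edge. This also holds for pairs of anchors, since $\bar b_{ij}\ge d_{ij}^2$ and (4.1) imply $\kappa^2\le1+\epsilon$. Summing along shortest paths shows that the output is $\epsilon$-admissible. Now apply Corollary 3.8.

(b) Put $\eta=\epsilon-\delta$, and associate with each node two points of $R^d\times R^d\times R$:

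$$P_i=\big(\sqrt{1+\delta}\,p_i,\ \sqrt\eta\,(p_i-p_1),\ 0\big),\qquad Q_i=\big(\sqrt{1+\delta}\,p_i,\ 0,\ \sqrt\eta\,D\big).$$

Both $\|P_i-P_j\|^2$ and $\|P_i-Q_j\|^2$ are at least $(1+\epsilon)d_{ij}^2$, and $\|Q_i-Q_j\|=\sqrt{1+\delta}\,d_{ij}$. So the map that sends $P_i$ to $z_i$ for every node, and $Q_j$ to $z_j$ for every anchor, is 1-Lipschitz. Let $\psi$ be a 1-Lipschitz extension, with its last coordinate replaced by its absolute value.

The family $\psi(Q_i)$ is $\delta$-admissible, and

$$\|\psi(Q_i)-z_i\|\le\|Q_i-P_i\|\le D\sqrt{2\eta}.$$

Apply Corollary 3.8 with tolerance $\delta$, and note that $F^{SDP}(\delta)\subset F^{SDP}$ by (4.2).

(c) Only the last inequality needs proof. Given $Z\in F^{ESDP}$, take $Z'\in F^{SDP}(\epsilon)$ as in (a), and let $Z^*$ be the matrix of the true positions. Then

$$(1-\delta/\epsilon)Z^*+(\delta/\epsilon)Z'\in F^{SDP}(\delta)\subset F^{SDP}.$$

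The error of this matrix is $\delta/\epsilon$ times that of $Z'$. The errors of $Z$ and $Z'$ differ by at most $Cr/\sqrt\epsilon$. ∎

To apply the theorem we need a bound on the stretch. Estimates of the following kind are well known; see, e.g., [2].

LEMMA 4.2. *Suppose that the nodes lie in a convex set $\Omega$, that every point of $\Omega$ is within $h\le r/12$ of a node, and that all nodes within distance $r$ are adjacent. Then $\kappa^2\le1+(12h/r)^2$.*

*Proof.* Let $d_{ij}>r$. Divide the segment from $p_i$ to $p_j$ into equal pieces of length between $r/3$ and $2r/3$, and replace each interior division point by a node within distance $h$. Consecutive nodes are adjacent. Each step has a component of at least $r/6$ along the segment and a component of at most $2h$ orthogonal to it. The components along the segment sum to $d_{ij}$. ∎

COROLLARY 4.3. *Let $n$ sensors be independent and uniform in $[0,1]^d$, let the anchors be arbitrary points of this cube, and let all nodes within distance $r=r_n$ be adjacent. Suppose that (4.2) holds with $\delta=\delta_n$ and that*

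$$\frac{nr^d}{\log n}\to\infty,\qquad\frac\delta{r^2}\to\infty,\qquad\max_{(i,j)\in E}\frac{\bar b_{ij}}{d_{ij}^2}\to1 .$$

*Then the Hausdorff distance between the sets of outputs of $F^{ESDP}$ and $F^{SDP}$ tends to zero in probability.*

*Proof.* The hypotheses imply that $r\to0$. Fix $\theta\in(0,1/12)$, and divide the cube into congruent cells of diameter at most $\theta r$ and volume at least $cr^d$, where $c=c(\theta,d)>0$. The probability that some cell contains no sensor is at most $(cr^d)^{-1}e^{-cnr^d}$, which tends to zero. By Lemma 4.2, $\kappa\to1$ in probability. Apply Theorem 4.1(b) with $1+\epsilon=\kappa^2\max\bar b_{ij}/d_{ij}^2$ and $D\le\sqrt d$. ∎

### 4.2. Distance from ESDP to NSDP.

The order $r/\sqrt\epsilon$ is optimal, and it is already lost in passing from NSDP to ESDP.

*Example* 1. Let $0<\delta\le\epsilon\le1/100$. Let $M$ be a positive even integer, and let $w\ge r/\sqrt\epsilon$ be a multiple of $r$. The nodes are the points of $(r/M)\mathbb Z^d\cap[-w,w]^d$, and all nodes within distance $r$ are adjacent. Let $e_1$ be the first coordinate vector. The anchors form any set of nodes that have nonpositive first coordinates and include $0$ and $-(r/2)e_1$. By Lemma 4.2, $\kappa\to1$ as $M\to\infty$.

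THEOREM 4.4. *In Example 1, some $Z\in F^{ESDP}(\delta)$ has distance at least*

$$\frac r{16\sqrt\epsilon}-r\log\frac6\delta$$

*from $F^{NSDP}(\epsilon)$, and hence from $F^{SDP}(\epsilon)$.*

*Proof.* We first bend the network through a right angle. Let $\varphi(s)=0$ for $s<0$ and $\varphi(s)=\min\{1,\frac12\sqrt\delta\,e^{s/(2r)}\}$ for $s\ge0$. Put

$$c(s)=\int_0^s\sqrt{1-\varphi^2},\qquad t(s)=\int_0^s\varphi .$$

Then $c(s)\le r\log(4/\delta)$ and $t(s)\ge r(2\varphi(s)-\sqrt\delta)$ for all $s$. For a node with first coordinate $s_i$, obtain $x_i$ from $p_i$ by replacing $s_i$ with $c(s_i)$, and let $t_i=t(s_i)$. This assignment is 1-Lipschitz and fixes the anchors. So the left endpoint of (2.3) is at most $d_{ij}^2$.

On an edge with $s_i\le s_j$, we have $\|x_i-x_j\|^2\ge(1-\varphi(s_j)^2)d_{ij}^2$. If $\varphi(s_j)^2\le\delta$, the right endpoint of (2.3) is therefore at least $(1-\delta)d_{ij}^2$. Otherwise $t_j\ge r\varphi(s_j)$, and the right endpoint is at least $d_{ij}^2$. By Proposition 2.1, these points are the output of some $Z\in F^{ESDP}(\delta)$. All its positions have first coordinate at most $r\log(4/\delta)$.

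Now take any solution in $F^{NSDP}(\epsilon)$, and let $y_k$ be the position it assigns to the node $k(r/2)e_1$, for $k\ge-1$. Any three consecutive such nodes are pairwise within distance $r$, and the sensors among them belong to one block (2.1). A Gram factorization of that block realizes the three nodes in a Euclidean space containing $R^d$, with tolerance $\epsilon$. The parallelogram law, followed by projection onto $R^d$, gives

$$\|y_{k+1}-2y_k+y_{k-1}\|^2\le(1+\epsilon)r^2-(1-\epsilon)r^2=2\epsilon r^2 .$$

Since $y_{-1}$ and $y_0$ are exact,

$$\|y_k-k(r/2)e_1\|\le\tfrac12k(k+1)\sqrt{2\epsilon}\,r .$$

For $k=\lfloor1/(4\sqrt\epsilon)\rfloor$, the right side is at most $kr/4$. The first coordinate of $y_k$ is thus at least $kr/4\ge r/(16\sqrt\epsilon)-r/4$. The theorem follows because $1/4+\log4<\log6$. ∎

Taking $\delta=\epsilon/2$, with $\epsilon$ small and $M$ large, shows that Theorem 4.1(a) is optimal up to the constant. Next take $w=1$ and $\delta=\epsilon=Kr^2$, with $K\ge1$ fixed and $r\to0$. The distance between the two solution sets then stays above $1/(16\sqrt K)-o(1)$. On these lattices, the sets therefore do not merge at tolerances of order $r^2$, however fine the lattice is.

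### 4.3. Distance from SOCP to SDP.

The interval SOCP relaxation requires only $\|x_i-x_j\|^2\le\bar b_{ij}$ on the edges. The proof of Theorem 4.1 used no other constraints on the output. Its bounds therefore hold for SOCP solutions as well, with $t_i=0$.

For a single sensor, the result is explicit. Let

$$B_i(\epsilon)=\{x\in R^d:\ \|x-p_j\|^2\le(1+\epsilon)d_{ij}^2\ \text{ for every anchor }j\}.$$

COROLLARY 4.5. *Under (4.1), each of the SDP, NSDP, ESDP, and SOCP relaxations places sensor $i$ in $B_i(\epsilon)$. Under (4.2), with no condition on the stretch, every point of $B_i(\delta)$ is within $Cr/\sqrt\delta$ of the position of sensor $i$ in some SDP solution. In particular, if (4.2) holds and $p_i$ is at distance $s$ from the convex hull of the anchors, then some SDP solution misplaces it by at least $2s-Cr/\sqrt\delta$.*

*Proof.* The first assertion follows from admissibility, which was shown in the proof of Theorem 4.1(a). For $x\in B_i(\delta)$, the map that fixes the anchors and sends $p_i$ to $x$ is $\sqrt{1+\delta}$-Lipschitz. Extend it by Kirszbraun's theorem, and apply Corollary 3.8 with all $t_j=0$. Finally, if $\pi$ is the point of the convex hull nearest to $p_i$, then $2\pi-p_i\in B_i(0)$. ∎

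## 5. Comparison to other results.

### 5.1. Comparison with results on localization.

The inclusions among SDP, NSDP, ESDP, and SOCP are due to [21, 22], and [22] separated ESDP from SDP on a network with three sensors. Theorem 4.1 gives approximate inclusions in the opposite direction, and Theorem 4.4 determines the order of their error. We know of no earlier bound of this kind.

The closest quantitative result is that of Javanmard and Montanari [13]. They studied an anchor-free, trace-minimizing SDP on random networks in the unit cube. For errors of size $\epsilon r^2$ in the squared distances, they proved an upper bound of order $(nr^d)^5\epsilon/r^2$ on the reconstruction error. By bending the cube, they also proved a worst-case lower bound of order $\min\{\epsilon/r^2,1\}$. The significance of bending and of the noise level $\epsilon\approx r^2$ is thus due to them. Corollary 3.8 goes from one deformation to all Lipschitz deformations, on any network and with any anchors.

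Lipschitz maps also arise in [3], as the limit of maximum variance unfolding with upper bounds on distances. The difficulty in our setting is to satisfy the lower bounds as well.

### 5.2. Comparison with isometric embedding theorems.

The principle that distance-decreasing maps can be approximated by isometric ones goes back to Nash [17, 18]. Gromov [12] approximates strictly short maps in high codimension within distance $\rho$ by smooth isometric immersions of curvature $O(1/\rho)$, as $\rho\to0$. This has the same scaling as Theorem 3.7.

Our theorem asks for less in two respects: the target is a Hilbert space, and the isometry is approximate. In return, it holds at every scale with one constant, requires no strict shortness, and preserves an arbitrary fixed point set. These features make the bound in Theorem 4.1(a) independent of the network size and of the anchors.

Several ingredients of the proof are classical. The function $\phi$ in Lemma 3.3 is a Fitzpatrick function [10] in rotated coordinates, and the parametrization by $s+b(s)$ is Minty's [16]. Convex functions on a doubled space are used to extend Lipschitz maps in [4, 5]. The map $\mu\mapsto2\sqrt\mu$ is the standard embedding of the Fisher metric [1]. Moment inequalities for log-concave densities are used to control exponential families in [9]. The coordinates in Lemma 3.4 are those of the usual quadric model of conformal geometry.

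## 6. Future directions.

For networks of small stretch with interval data, we have determined the order of the gap between ESDP and the full SDP. Several questions remain.

First, the constant produced by our proof is very large. The theorem gives a scaling law, but no useful numerical bound for networks of the size tested in [22].

Second, we have compared solution sets. We have not shown that two particular solutions, such as analytic centers or minimizers of the $\ell_1$ objective in [22], are close to each other.

Third, the stretch of a network in a region with holes need not be close to 1. That case calls for a version of Theorem 3.7 for the intrinsic metric of the region.

Finally, our upper bound applies to the gap between NSDP and SDP, but our lower bound does not. That gap may be of smaller order.
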